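# A Short Proof of Minimality for Interval Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Fertig–Breese minimality theorem: node removal and arc reversal in an interval influence diagram produce the smallest sound constraint that can be written with lower bounds. One elementary inequality yields both update formulas, together with a distribution attaining each new bound. Minimality follows by testing competing bounds against these distributions. We also show that the theorem, read literally, can fail when some predecessor configuration is impossible, and we prove it in exactly the cases in which it is true.

## 1 Introduction

A modeler who cannot commit to exact probabilities can often commit to lower bounds. Such bounds must be recomputed whenever the diagram is transformed, and one would like to know that no more precision is lost than the representation forces.

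Inference under general linear constraints has been studied with linear programming [4,9,11]. Fertig and Breese [5] kept only lower bounds and found closed forms for the standard operations of node removal and arc reversal [7,8]. Their main result, Theorem 4 of [5], says that these forms are optimal. It is stated without proof there and in the sequel [3], which refers to [6]. We have not seen the text of [6], so we make no line-by-line comparison with it.

In this paper we prove the theorem from the definitions. The formulas and the extreme distributions we use are those of [5], and the idea of taking an infimum in each coordinate appears in [3]. Viewing a lower bound as fixed mass plus free mass is the classical ε-contamination, or linear-vacuous, model [2,10]; Andrade and Sick [1] use this view for node removal. What we contribute is a short route from these ingredients to the theorem on joint distributions, with an exact treatment of zero probabilities.

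## 2 Inference with Lower Bounds on Two Variables

As in the diagrams of [5], variables have finitely many states. We exclude constants, so each has at least two.

**Definition 1 (Lower Bound Function)** *A lower bound function is a function $b\ge 0$ on the states of a variable whose range $R=1-\sum_y b(y)$ is nonnegative. Its upper bounds are $U(y)=b(y)+R$. A distribution $k$ is **admissible** if $k\ge b$. The **corner** at a state $s$ is the admissible distribution obtained by adding $R$ to $b(s)$.*

If $k$ is admissible, then $k-b$ is nonnegative and has total mass $R$. Hence, for every function $f$,

$$R\min f\;\le\;\sum_y f(y)k(y)-\sum_y f(y)b(y)\;\le\;R\max f, \tag{1}$$

with equality on the left or right for the corner at a minimizer or maximizer of $f$. In particular $b(y)\le k(y)\le U(y)$. The corner at $y$ gives $U(y)$, and the corner at any other state gives $b(y)$.

Now take a lower bound function $b(y)$ with range $R$, and a lower bound function $b(x|y)$ for each $y$. A *choice* consists of an admissible prior $k(y)$ and, separately for each $y$, an admissible likelihood $k(x|y)$. It determines $k(x)=\sum_y k(x|y)k(y)$ and, if $k(x)>0$, the posterior $k(y|x)$. Call $x$ *possible* if some choice has $k(x)>0$.

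**Theorem 1 (Marginalization and Bayes)** *The least value of $k(x)$ over all choices is*

$$b'(x)=\sum_y b(x|y)b(y)+R\min_y b(x|y). \tag{2}$$

*If $x$ is possible, the least value of $k(y|x)$ over choices with $k(x)>0$ is*

$$b'(y|x)=\frac{A}{A+B},\qquad A=b(x|y)b(y),\qquad B=\sum_{t\ne y}U(x|t)b(t)+R\max_{t\ne y}U(x|t), \tag{3}$$

*where $0/0$ is read as $1$.*

**Proof:** To minimize $k(x)$, set every $k(x|y)$ to $b(x|y)$ and apply (1) with $f(y)=b(x|y)$. This gives (2).

For (3), write $k(y|x)=\alpha/(\alpha+\beta)$, where $\alpha=k(x|y)k(y)$ and $\beta=\sum_{t\ne y}k(x|t)k(t)$. Clearly $\alpha\ge A$. Also $\beta\le B$, by $k(x|t)\le U(x|t)$ and (1) with $f(y)=0$ and $f(t)=U(x|t)$ for $t\ne y$.

A single choice makes both of these equalities. Take $k(x|y)=b(x|y)$, take $k(x|t)=U(x|t)$ for $t\ne y$, and let the prior be the corner at a state $s\ne y$ attaining the maximum in $B$.

If $B>0$, this choice has $k(x)>0$, and it is minimal because every choice satisfies $\alpha B\ge A\beta$. If $B=0$, then $\beta$ always vanishes, so $k(y|x)=1$ whenever it is defined. $\square$

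Substituting $U(s)=b(s)+R$ shows that (2) and (3) are Equations 2 and 3 of [5], which leave $0/0$ undefined. For impossible $x$ we put $b'(\cdot|x)=0$. Each of the new functions lies below a distribution, so it is again a lower bound function.

## 3 Interval Influence Diagrams

Let $D$ be an acyclic directed graph of variables. A *row* $(Z,\pi)$ is a node $Z$ together with a configuration $\pi$ of its predecessors. A *table* $k_Z$ assigns a distribution $k_Z(\cdot|\pi)$ to each row of $Z$. A joint distribution $p$ is *$D$-compatible* if it is a product of tables, one per node. We say that $p$ *reaches* $(Z,\pi)$ if $p(\pi)>0$.

**Definition 2 (Diagram Regular Constraint)** *Let $b$ assign a lower bound function to every row, and let $C(b)$ be the set of products of tables whose rows are all admissible. Sets of the form $C(b)$ are called **diagram regular**.*

List the nodes so that each follows its predecessors. Summing out nodes from the end shows that the marginal of $p$ on an initial segment is the product of that segment's tables. Therefore:

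- (i) the distribution of the nodes listed before $Z$ depends only on their own tables;
- (ii) $p(z,\pi)=k_Z(z|\pi)\,p(\pi)$ for every row $(Z,\pi)$.

**Lemma 1 (Membership)** *A $D$-compatible $p$ belongs to $C(b)$ if and only if $p(z|\pi)\ge b(z|\pi)$ on every row that $p$ reaches.*

**Proof:** Necessity follows from (ii). Conversely, take tables for $p$. By (ii) the reached rows are admissible. Overwrite the others with admissible distributions. No outcome with positive probability under $p$ uses an overwritten row, so the new product agrees with $p$ on these outcomes. They carry total mass one, so the new product is $p$. $\square$

## 4 Transformations

Suppose that $D$ has an arc $Y\to X$ and no other directed path from $Y$ to $X$. Let $V$ consist of the predecessors of $X$ or $Y$, other than $Y$ itself. A configuration $v$ of $V$ selects one row of $Y$ and, for each $y$, one row of $X$. These rows form an instance of Section 2, whose quantities we mark by conditioning on $v$.

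**Transformation 1 (Node Removal)** *If $X$ is the only successor of $Y$, delete $Y$. Give $X$ the predecessors $V$ and the bounds $b'(x|v)$ of (2).*

**Transformation 2 (Arc Reversal)** *Give $X$ the predecessors $V$ and the bounds $b'(x|v)$ of (2). Give $Y$ the predecessors $V\cup\{X\}$ and the bounds $b'(y|x,v)$ of (3).*

All other nodes keep their predecessors and have $b'=b$. Write $H$ for the operation and $D'$ for the new graph. By the path condition, we can list the nodes of $D$ with the nondescendants of $Y$ first (these include $V$), then $Y$, then $X$, then the rest. Deleting $Y$, or exchanging it with $X$, gives a valid list for $D'$.

The corresponding map $\overline H$ on joint distributions sums out $y$ for a removal and is the identity for a reversal. For any tables,

$$k_Y(y|v)\,k_X(x|y,v)=k(x|v)\,k(y|x,v),$$

where the last factor is an arbitrary distribution if $k(x|v)=0$. Thus $\overline H(p)$ is $D'$-compatible. Its table at $X$ is $k(x|v)$, its table at $Y$ after a reversal is $k(y|x,v)$, and its other tables are those of $p$.

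Put

$$I=\overline H(C(b)),\qquad T=C(b').$$

In the notation of [5], these are $\overline H(C_D)$ and $T_H(C_D)$. Call a row of $D'$ *live* if some member of $I$ reaches it.

**Lemma 2 (Sharpness)** *On a live row $(Z,\pi)$, each bound $b'(z|\pi)$ is the least value of $q(z|\pi)$ among the $q\in I$ that reach the row.*

**Proof:** Let $q=\overline H(p)$ reach the row, where $p$ is a product of admissible tables. We show that $q(z|\pi)\ge b'(z|\pi)$, and that the tables can be reset to give equality with the row still reached.

If $Z$ is neither $X$ nor $Y$, then $q(z|\pi)=k_Z(z|\pi)\ge b'(z|\pi)$. Resetting this row to the corner at a state other than $z$ gives equality. By (i), it leaves $q(\pi)=p(\pi)$ unchanged.

Otherwise, by (ii), $q(z|\pi)$ is $k(x|v)$ with $q(\pi)=p(v)$, or it is $k(y|x,v)$ with $q(\pi)=p(v)k(x|v)$. Theorem 1 gives the inequality. Resetting the rows selected by $v$ to a minimizing choice gives equality. By (i), this leaves $p(v)$ unchanged, and in the posterior case the minimizing choice has $k(x|v)>0$. $\square$

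**Theorem 2 (Minimality)** *For every diagram, all bounds $b$, and either transformation, $I\subseteq T$ and*

$$\bigcap_{\mathcal C\supseteq I}\mathcal C=\{q\in T:\ q\text{ reaches only live rows}\}, \tag{4}$$

*where $\mathcal C$ ranges over the diagram regular constraints for $D'$. Consequently the Fertig–Breese identity*

$$T=\inf_{\mathcal C\supseteq I}\mathcal C=\bigcap_{\mathcal C\supseteq I}\mathcal C \tag{5}$$

*holds if and only if the members of $T$ reach only live rows. In particular, it holds whenever all upper bounds in $D$ are positive.*

**Proof:** By Lemmas 1 and 2, for any bounds $c$ on $D'$,

$$I\subseteq C(c)\quad\Longleftrightarrow\quad c\le b'\text{ on every live row}. \tag{6}$$

Taking $c=b'$ gives $I\subseteq T$, so the intersection lies in $T$.

Let $q\in T$. If $q$ reaches only live rows and $I\subseteq C(c)$, then $q(z|\pi)\ge b'(z|\pi)\ge c(z|\pi)$ on every row that $q$ reaches. Hence $q\in C(c)$.

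If instead $q$ reaches a row $(Z,\pi)$ that is not live, pick $z$ with $q(z|\pi)<1$. Obtain $c$ from $b'$ by replacing that row with the point mass at $z$. Then $C(c)$ contains $I$ by (6), but does not contain $q$. This proves (4). Since $T$ is itself one of the sets $\mathcal C$, the criterion for (5) follows.

Finally, if all upper bounds are positive, dividing each row's range equally among its states gives strictly positive admissible tables. Some member of $I$ is then strictly positive, so every row is live. $\square$

## 5 Examples

In the example of [5], $b(y)=(.2,.1,.4)$ and $R=.3$, while $b(x_1|\cdot)=(.2,.2,.1)$ and $U(x_1|\cdot)=(.9,.3,.1)$. Equations (2) and (3) give

$$b'(x_1)=.10+(.3)(.1)=.13,\qquad b'(y_1|x_1)=\frac{.04}{.04+.16}=.2.$$

These values are attained by different priors, $(.2,.1,.7)$ and $(.2,.4,.4)$. This causes no difficulty, because (6) tests a competing bound one entry at a time. Some lower bounds in that example vanish, but all upper bounds are positive, so (5) holds.

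Theorem 4 of [5] asserts (5) without a proviso. The following example shows that one is needed. Take the chain $Y\to X\to Z$. Let $Y$ and $Z$ have states $\{1,2\}$ and all lower bounds zero. Let $X$ have states $\{1,2,3\}$ and copy $Y$, so that $b(x|y)$ is $1$ for $x=y$ and $0$ otherwise.

Remove $Y$. Equation (2) gives $b'(x)=0$ for every $x$, so $T$ contains every distribution of $(X,Z)$. But $X=3$ is impossible under $I$. Adding the bound $c(Z=1|X=3)=1$ therefore gives a strictly smaller diagram regular constraint that still contains $I$, and (5) fails.

No other update rule can repair this. By (6), every diagram regular constraint containing $I$ has zero bounds at $X$, and so permits $X=3$. By (4), their intersection does not. Hence there is no smallest such constraint.

## 6 Conclusions

Inequality (1) shows that each transformed bound on a live row is attained. This identifies all sound lower bounds, as in (6), and the minimality theorem follows. The argument covers arbitrary graphs, zero lower bounds and point-valued rows. The only exception to the theorem is the one described by (4): the transformed bounds may admit a predecessor configuration that the original diagram ruled out.
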